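# Private Federated Bayesian Optimization with a Provable Gain from Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

In *federated Bayesian optimization* (FBO), $N$ agents optimize related black-box functions for $T$ iterations with the help of a server. Dai, Low and Jaillet made FBO user-level *differentially private* (DP), but their regret bound has the leading term $\gamma_T\sqrt T$ however many agents take part, where $\gamma_T$ is the maximum information gain. We give a private algorithm whose regret decreases polynomially in the number of similar agents, even when $N\ll\gamma_T$. For a constant privacy parameter, its regret per agent is $\tilde O(\sqrt{T\gamma_{NT}}/N^{1/4}+\gamma_{NT})$ for every kernel, plus a heterogeneity term. For polynomially growing information gain and long horizons, we determine the worst-case regret up to logarithmic factors, under both pure and concentrated DP. For Matérn kernels and a constant privacy parameter, *distributed exploration* further reduces the regret to the optimal non-private rate. We prove that this is impossible for some kernels obeying the same bound on the information gain.

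## 1 Introduction

*Bayesian optimization* (BO) maximizes a function from a limited number of noisy evaluations. Its federated version [1] lets agents with related objectives help one another, which raises the question of what each of them discloses. Dai, Low and Jaillet [2] addressed this with DP-FTS-DE, in which a trusted server makes its broadcasts differentially private with respect to the entire data of any agent. Their algorithm also uses *distributed exploration* (DE): different agents start in $P$ different sub-regions of the domain.

Theorem 1 of [2] bounds the regret of an agent by $\tilde O(\gamma_T\sqrt T)$ plus nonnegative terms for heterogeneity, random features, clipping and privacy noise. The leading term does not depend on $N$, and the other terms grow with $P$. The theorem therefore shows no gain from collaboration or, as its authors point out, from DE. By comparison, an agent that never communicates is perfectly private and achieves $\tilde O(\sqrt{T\gamma_T})$ [3, 4]. Without privacy, identical agents achieve $\tilde O(\sqrt{T\gamma_{NT}/N})$ each [5]. We ask where private FBO lies between these two rates.

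The obstacle is dimension. Publishing an accurate private model calls for a number of agents that grows with the dimension of the model, as in the linear bandit algorithm of [6]. For a kernel, this dimension is about $\gamma_T$, which can be a power of $T$ and far larger than $N$.

Our algorithm, *differentially private federated hinting with DE* (DP-FH-DE, Sec. 3), publishes no model. Each agent keeps a private surrogate function. The server broadcasts a few *hints*, which are points where the surrogates are too low on average, and each agent corrects its surrogate in a direction determined by its own data. The surrogates need not become uniformly accurate. It suffices that most agents keep learning about the maximizer while querying points of low regret.

We prove a regret bound for every kernel, every partition and unknown heterogeneity, together with a lower bound (Sec. 4). For identical agents, a constant privacy parameter and $N$ at most a small power of $T$, the results are as follows, up to logarithmic factors. Here $p=1$ for concentrated DP and $p=2$ for pure DP.

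| Kernel | Regret per agent | Optimality |
|---|---|---|
| arbitrary | $\sqrt{T\gamma_{NT}}\,N^{-1/4}+\gamma_{NT}$ | the exponent $1/4$ cannot be increased |
| $\gamma_t=\tilde O(t^{1-2\alpha})$ | $T^{1-\alpha}N^{-\alpha(1-\alpha)-\alpha\min\{\alpha,(1-2\alpha)/p\}}$ | tight for the worst such kernel |
| Matérn, $\alpha=\nu/(2\nu+D)$, with DE | $T^{1-\alpha}N^{-\alpha}$ | optimal even without privacy |

## 2 Background

**Bayesian optimization.** As in [2], the domain $\mathcal X$ is finite and the kernel satisfies $k(x,x)\le1$. Let $\phi(x)=k(x,\cdot)$, and let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space (RKHS). For a list $Z$ of points, with repetitions allowed, put $\Sigma_Z=\sum_{z\in Z}\phi(z)\phi(z)^\top$. We add one to the usual maximum information gain:
$$\gamma_t=1+\max_{|Z|=t}\tfrac12\log\det(I+\Sigma_Z).$$
On $[0,1]^D$, it is polylogarithmic for the squared exponential (SE) kernel. For the Matérn kernel of smoothness $\nu$, it is $\tilde O(t^{1-2\alpha})$ with $\alpha=\nu/(2\nu+D)$ [8].

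Objectives have norm at most 1, and observations carry independent Gaussian noise of variance at most 1. A norm bound $B$ and variance $\sigma^2$ reduce to this case after division by $\max\{B,\sigma\}$. For a failure probability $\delta$ and a large absolute constant $C_0$, let
$$L=\lceil C_0\log(2NT|\mathcal X|/\delta)\rceil .$$
The notation $\tilde O$ hides powers of $L$. The single-agent algorithm BPE has regret $\tilde O(\sqrt{t\gamma_t})$ in $t\le T$ iterations with probability at least $1-\delta/2$ [3, Theorem 1].

**Federated Bayesian optimization.** In iteration $t$, agent $n$ queries $x^n_t$ and observes a noisy value $y_t^n$ of $f^n(x^n_t)$. Its regret is $R^n_T=\sum_{t\le T}(\max f^n-f^n(x^n_t))$. We state upper bounds for agent 1, which is arbitrary. Write $x^*$ for a maximizer of $f^1$, $f^*=f^1(x^*)$, and $d_n=\max_x|f^n(x)-f^1(x)|$.

Between iterations, a trusted server may broadcast messages. These are randomized functions of earlier broadcasts and of the agents' random seeds, past queries and observations. An agent's query is a function of its own seed, its own observations and the broadcasts so far.

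**Differential privacy.** An agent's *dataset* consists of its seed and its *response rule*, which specifies the observation it receives after each possible sequence of its own queries. Two inputs are adjacent if one agent's dataset is replaced arbitrarily. Let $\mathrm D_a$ denote the Rényi divergence of order $a$, and let $0<\epsilon\le1$.

**Definition 1.** An algorithm is *$\epsilon$-private of type $p$* if the laws $\mathbb Q,\mathbb Q'$ of its whole broadcast transcript on any adjacent inputs satisfy:

- for $p=2$, $\mathrm D_\infty(\mathbb Q\|\mathbb Q')\le\epsilon$ (pure $\epsilon$-DP);
- for $p=1$, $\mathrm D_a(\mathbb Q\|\mathbb Q')\le a\epsilon^2/2$ for all $a>1$ (zero-concentrated DP).

We use three facts from [9]. Type 2 implies type 1. Type 1 implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$, so both types give approximate DP, the notion used in [2]. Finally, when $N$ datasets are replaced, each inequality holds with $N\epsilon$ in place of $\epsilon$.

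## 3 Differentially Private Federated Hinting with Distributed Exploration

We describe the server's only operation (Sec. 3.1), the statistics kept by the agents (Sec. 3.2), and the full algorithm (Sec. 3.3).

### 3.1 Distributed Exploration and Private Selection

Fix a partition $\mathcal X_1,\dots,\mathcal X_P$ of $\mathcal X$. Assign to the sub-regions disjoint, uniformly random groups of $g=\lfloor N/P\rfloor$ agents. We assume $g\epsilon\ge L^5$ and set
$$E=g\epsilon/L^4,\qquad G=\min\{g/L^2,E^2\},\qquad a_0=G^{-1/2}.$$
Then $L/\sqrt g\le a_0\le1/L$. The complexity of a sub-region is measured by
$$\Gamma(s)=1+\max_i\sup_{\pi}\log\det\big(I+s\,\mathbb E_{x\sim\pi}[\phi(x)\phi(x)^\top]\big),\qquad \rho(s)=\sqrt{\Gamma(s)/s},$$
where $\pi$ ranges over distributions on $\mathcal X_i$. The function $\Gamma$ is nondecreasing, and $\rho$ is nonincreasing by concavity of the logarithm.

The server uses the following instance of the exponential mechanism [10].

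**Select$(a)$.** Each agent $n$ of group $i$ submits a vote $V_n:\mathcal X_i\to[-1,1]$. A point $x$ has score $\bar V(x)=g^{-1}\sum_nV_n(x)$, and an extra outcome $\bot$ has score $3a$. The server broadcasts one outcome, drawn with probability proportional to $\exp(L\cdot\text{score}/a)$.

### 3.2 Residuals at Several Resolutions

Let $\lambda_j=2^j/G$ for $0\le j\le J$, where $J$ is the first index with $\lambda_J\ge E^{2/p}$. For a phase size $m$, define
$$\Delta(m)=\rho(Gm)+\max_{0\le j\le J}\frac{\rho(m/\lambda_j)}{(E\sqrt{\lambda_j})^{1/(p+1)}},\tag{1}$$
$$b_j=\sqrt{2L}\,\rho(m/\lambda_j),\quad s_j=b_j/\sqrt{\lambda_j},\quad c_j=\sqrt{2L}\,s_j,\quad h=2L\Delta(m),\quad\kappa=L^3h.$$
A list $Z$ *$m$-covers* $x$ if $\phi(x)^\top(\Sigma_Z+\lambda_jI)^{-1}\phi(x)\le s_j^2$ for all $j$.

Suppose agent $n$ has an observation $y_z$ for each entry $z$ of a list $Z_n$. For a surrogate $w$ in the RKHS, define
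$$\mu_{n,j}(x;w)=\phi(x)^\top(\Sigma_{Z_n}+\lambda_jI)^{-1}\sum_{z\in Z_n}\phi(z)(y_z-w(z)),$$
$$\psi_{n,j}(x)=\lambda_j(\Sigma_{Z_n}+\lambda_jI)^{-1}\phi(x).$$
Thus $\mu_{n,j}$ is the Gaussian process posterior mean of the residuals, with regularizer $\lambda_j$. For $j\ge1$, put
$$\beta_{n,j}=\mu_{n,j-1}-\mu_{n,j},\qquad\chi_{n,j}=\psi_{n,j}-\psi_{n,j-1}.$$
For small $j$, the statistic $\beta_{n,j}$ is noisy but triggers few corrections. For large $j$, it triggers more corrections, but each costs less privacy. Formula (1) balances these effects.

### 3.3 DP-FH-DE Algorithm

The algorithm has two further parameters, $T_0,M\in\{1,\dots,T\}$. It is cut off after $T$ iterations.

**Initialization.** Each agent runs BPE alone for $T_0$ iterations and sets $v_n$ to its average observation minus $\sqrt{2L/T_0}$. The public *incumbent* $(\hat x,v)$ starts with an arbitrary $\hat x$ and $v=-1$. Set $m=m_1=\lceil2L\Gamma(NT)\rceil$ and a budget $\mathsf B=\infty$. Each agent builds $Z_n$ by appending uncovered points of its sub-region until the sub-region is $m$-covered.

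**Exploitation.** In any block of iterations with no prescribed query, agent $n$ queries $\hat x$. If, after some number $\tau$ of these queries, $\sum(v_n-y)>\sqrt{2L\tau}$, it spends the rest of the block cycling through its first $T_0$ queries. Agents outside the groups only exploit.

**Phases.** A phase lasts $2m$ iterations and has four steps.

**① Trial (agents, $m$ iterations).** Agent $n$ queries the entries of $Z_n$ in order. It aborts as soon as the running sum of $\max\{v,v_n\}-y$ exceeds $\mathsf B$.

**② Measurement (agents, $m$ iterations).** An agent that aborted sets $A_n=\emptyset$. Every other agent queries $Z_n$ again, and lets $A_n$ be the set of points of its sub-region that $Z_n$ $m$-covers. Only these new observations enter $\mu_{n,j}$. All votes below are zero outside $A_n$.

**③ Incumbent update (server).** Each group performs bisection on $[-1,1]$ until the interval has length at most $1/(NT)$. A midpoint $\theta$ is tested by Select$(a_0)$ with the votes
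$$V_n(x)=\operatorname{sign}(\mu_{n,0}(x;0)-\theta-b_0).$$
If the outcome is $\bot$, then $\theta$ becomes the upper endpoint. If it is a point $x$, then $\theta$ becomes the lower endpoint, and $(x,\theta)$ replaces the incumbent if $\theta>v$. After the bisections, if $m\ge M$, all agents exploit until the end.

**④ Planning (agents and server).** Put $u=v+3h$. For an agent $n$ of group $i$, let $\mathcal C_n$ be the closed convex set of all $w$ such that $\|w\|\le1$, $w\le u$ on $\mathcal X_i$, and
$$|\mu_{n,J}(x;w)|\le c_J,\qquad|\beta_{n,j}(x;w)|\le c_j\qquad(x\in A_n,\ 1\le j\le J).$$
Let $\Pi_n$ be the projection onto $\mathcal C_n$. Set $w_n=\Pi_n(0)$ and start an empty list $Z_n'$. If $\mathcal C_n$ is empty, the agent votes zero and leaves $Z'_n$ empty. Each group repeats the following.

- **(a)** While some $x\in\mathcal X_i$ with $w_n(x)\ge u-\kappa$ is not $2m$-covered by $Z_n'$, agent $n$ appends the first such $x$ and sets $w_n\leftarrow\Pi_n\big(w_n-\phi(x)/(2m\kappa)\big)$.
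- **(b)** For $j=J,J-1,\dots,1$, the server calls Select$(h/c_j)$ with the votes $\beta_{n,j}(x;w_n)/c_j$, stopping at the first call that returns a point $x$. The pair $(j,x)$ is a *hint*. If all calls return $\bot$, planning ends.
- **(c)** Each agent with $x\in A_n$ sets $w_n\leftarrow\Pi_n\big(w_n+(h/b_j^2)\chi_{n,j}(x)\big)$.

Planning also ends if the next call would bring the group's number of calls at level $j$ in this phase above $1+4b_j^2/h^2$. The next phase uses $Z_n\leftarrow Z_n'$, $\mathsf B\leftarrow4L^2m\kappa$ and $m\leftarrow2m$.

## 4 Theoretical Analysis

We state the privacy and utility guarantees, and then examine the trade-off between them. All proofs are in App. A.

**Proposition 1 (Privacy Guarantee).** *DP-FH-DE is $\epsilon$-private of type $p$.*

Let $d_*$ be the smallest $d\ge0$ such that at most $N/\sqrt g$ agents have $d_n>d$. The algorithm does not know $d_*$.

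**Theorem 1 (Utility Guarantee).** *Let $g\epsilon\ge L^5$ and $r_0=\sqrt{\gamma_{T_0}/T_0}$. For arbitrary $f^1,\dots,f^N$ in the unit ball of the RKHS, with probability at least $1-\delta$,*
$$R^1_T\le\tilde O\big(\Gamma(NT)+M\Delta(M)+T_0r_0\big)+T\min\big\{3d_*+\tilde O(\rho(GM)),\ \tilde O(r_0)\big\}.$$

The condition on the group size does not involve the information gain. Heterogeneity enters with the constant 3, and $N/\sqrt g$ agents may have unrelated objectives.

For $\alpha\in(0,1/2)$, define
$$N_1=\min\{N,N^2\epsilon^2\},\qquad N_2=\min\{N_1,(N\epsilon)^{(1-2\alpha)/(p\alpha)}\},$$
$$\mathfrak R=T^{1-\alpha}N_1^{-\alpha(1-\alpha)}N_2^{-\alpha^2}.$$
Below, $c_\alpha>0$ is a sufficiently small constant depending only on $\alpha$, and $N\epsilon\ge1$. If $N\epsilon<L^5$, the agents simply run BPE alone.

**Corollary 1.** *With suitable parameters, each of the following holds with probability at least $1-\delta$.*

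*(a) For every kernel,*
$$R^1_T\le3Td_*+\tilde O\big(\sqrt{T\gamma_{NT}}\,N_1^{-1/4}+\gamma_{NT}\big).$$

*(b) If $\gamma_t=\tilde O(t^{1-2\alpha})$ for $t\le NT$, and $N\le T^{c_\alpha}$, then $R^1_T\le3Td_*+\tilde O(\mathfrak R)$.*

*(c) For a Matérn kernel on $\mathcal X\subset[0,1]^D$, with $\alpha=\nu/(2\nu+D)$ and $\epsilon^{-2}\le N\le T^{c_\alpha}$,*
$$R^1_T\le3Td_*+\tilde O\big(T^{1-\alpha}N^{-\alpha}\epsilon^{-\alpha^2\max\{0,\,2-D/(p\nu)\}}\big).$$

*In (b) and (c), the same run also satisfies $R^1_T=\tilde O(T^{1-2\alpha^2})$, whatever the value of $d_*$.*

The last statement improves the robustness guarantee of [2]. Its exponent is always below 1, and it is smaller by $2(\alpha-1/2)^2$ than the exponent $3/2-2\alpha$ given by $\gamma_T\sqrt T$.

Part (b) is tight in $T$, $N$ and $\epsilon$ simultaneously.

**Theorem 2 (Lower Bound).** *Fix $\alpha\in(0,1/2)$ and $p\in\{1,2\}$. Let $T$ be sufficiently large, $N\le T^{c_\alpha}$ and $1/N\le\epsilon\le1$. There are a domain with $\log|\mathcal X|=O(\log^2T)$ and a kernel with $\gamma_t=O(t^{1-2\alpha}\log^2T)$ for $t\le NT$ with the following property. For every $\epsilon$-private algorithm of type $p$, there is an objective of norm at most 1, common to all agents, such that under unit-variance noise*
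$$\mathbb P\Big(\max_nR^n_T\ge\Omega(\mathfrak R/\log T)\Big)\ge0.88.$$

A union bound over agents makes Corollary 1(b) a bound on $\max_nR_T^n$, so the two results match. Letting $\alpha\to1/2$ shows that the exponent $1/4$ in part (a) cannot be increased.

**Privacy-utility trade-off.** Take $\epsilon=1$. In the worst case over kernels, the non-private rate $T^{1-\alpha}N^{-\alpha}$ is attainable exactly when $\alpha\le1/3$ under concentrated DP, and exactly when $\alpha\le1/4$ under pure DP. Above these thresholds, privacy costs a power of $N$.

**The benefit of DE.** Part (c) uses $P=\tilde\Theta(N\epsilon^2)$ sub-regions and removes this power of $N$. A single learner with $t$ queries has worst-case expected regret $\Omega(t^{1-\alpha})$ for the Matérn kernel on $[0,1]^D$ [7]. Our bounds extend to that domain through a grid of polynomial size, since the objectives are uniformly Hölder continuous. Taking $t=NT$ shows that (c) is optimal for identical agents, up to logarithms, if $\epsilon$ is constant or $\nu\le D/(2p)$. Theorem 2 shows that for $\alpha>1/(p+2)$, this rate cannot follow from the information gain of the whole domain alone.

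When $\gamma_T$ is small compared with $N$, the server can afford to publish a model. We record this easier case for completeness. It is a routine combination of Select with phased elimination [19].

**Proposition 2.** *Let $\gamma=\gamma_{NT^2}$, and define $d_*$ with $g=N$. There is a pure $\epsilon$-DP algorithm such that, with probability at least $1-\delta$,*
$$R^1_T=\tilde O\big(\gamma^2\sqrt{T/N_1}+\gamma+\sqrt\gamma\,Td_*\big).$$

For the SE kernel, identical agents and $\epsilon^{-2}\le N\le T$, this is $\tilde O(\sqrt{T/N})$, again optimal by [7].

## 5 Related Works

FBO was introduced in [1], and its private version and DE are due to [2]. A recent non-private method [17] is shown to retain the single-agent GP-UCB rate under heterogeneity. The centralized rate for identical agents is attained in [5], also without privacy. Li, Zhou and Ji [15] protect users in a different kernel bandit model, where one learner optimizes a population objective and recruits users in each phase.

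For linear contextual bandits, [16] protects individual observations. Huang et al. [6] protect entire agents. Their upper bound assumes context diversity, a margin condition, and $N\epsilon$ at least of the order of the square root of the dimension. We know of no earlier user-level private bound for general kernels that gains from collaboration when $N\ll\gamma_T$.

Several of our tools have precedents. Bounding the number of private corrections by a potential is the method of private multiplicative weights and iterative constructions [12, 13]. Coordinating private local variables through a public signal comes from jointly private convex programming [11]. Concentration of each user's statistic is used to lower sensitivity in [14]. Greedy designs with fresh observations in each phase appear in [3], and the small information gain of Matérn kernels on small cubes is exploited in [18]. Our algorithmic contribution is the planning step, which combines hints at all resolutions with private designs under one potential.

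## 6 Conclusion and Future Works

We have shown that user-level private FBO gains polynomially from collaboration, determined the worst-case gain for polynomial information gain, and proved that DE increases the gain for smooth Matérn kernels.

Some questions remain open. Theorem 2 concerns the largest regret among the agents, long horizons, and a constructed kernel that depends on $(N,T,\epsilon)$. It does not cover approximate DP or the regret averaged over agents. We do not claim that the power of $\epsilon$ in Corollary 1(c) is optimal for $\nu>D/(2p)$. Finally, our results are theoretical. The algorithm needs $T$ in advance and exchanges votes over a whole sub-region several times between phases, so reducing its communication is a natural next step.

## A Proof of Theoretical Results

If $m_1>T$, the server makes no call and Theorem 1 follows from $R^1_T\le2T$. We therefore assume $m_1\le T$ when analyzing DP-FH-DE. Every phase then has $m_1\le m\le2T$ and $Gm\le NT$. The number of phases, the number of steps in a bisection, and $J+1$ are each at most $L$. In every phase,
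$$b_0\le\dots\le b_J,\quad s_j\le1,\quad \tfrac1{NT}\le b_0\le\tfrac h{27},\quad a_0c_j\le h,\quad c_J\le h,\quad m\kappa^2\ge1.\tag{2}$$
To check these, note that $s_j^2=2L\Gamma(m/\lambda_j)/m\le2L\Gamma(Gm)/m$. This gives $s_j\le1$ and $a_0c_j\le2L\rho(Gm)\le h$. The inequality $\lambda_J\ge E^{2/p}$ gives $(E\sqrt{\lambda_J})^{1/(p+1)}\le\sqrt{\lambda_J}$, so $h\ge c_J\ge2L/\sqrt m$. The rest follows from the monotonicity of $\rho$, from $\Gamma\ge1$, and from $L$ being large.

### A.1 Proof of Proposition 1

Fix the earlier broadcasts and replace one agent's dataset. Only that agent's votes change. All votes lie in $[-1,1]$ on every input, which in step ④ is enforced by $\mathcal C_n$. Scores in the agent's group thus change by at most $2/g$, so a call Select$(a)$ in that group is $\eta$-DP with $\eta=4L/(ga)$. Calls in other groups have $\eta=0$.

Calls in step ③ have $1/a=\sqrt G\le E$. For step ④, put $q_j=\rho(m/\lambda_j)/\Delta(m)$. There are at most $1+4b_j^2/h^2\le1+q_j^2$ calls at level $j$. Each has $1/a=c_j/h=q_j/\sqrt{\lambda_j}$, which is at most $E$ by (2). By (1), $q_j^{p+1}\le E\sqrt{\lambda_j}$. Hence
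$$(1+q_j^2)\big(q_j/\sqrt{\lambda_j}\big)^{2/p}\le E^{2/p}+\big(q_j^{p+1}/\sqrt{\lambda_j}\big)^{2/p}\le2E^{2/p}.$$
Summing over calls, levels and phases shows that on every transcript
$$\sum_t\eta_t^{2/p}\le3L^2(4LE/g)^{2/p}\le\epsilon^{2/p}.$$

Let $\ell_t$ be the conditional log-likelihood ratio of the $t$-th outcome. For $p=2$, we have $\sum_t\ell_t\le\sum_t\eta_t\le\epsilon$. For $p=1$, each $\eta_t$ is determined by the past, and $\eta_t$-DP implies $\mathbb E[e^{(a-1)\ell_t}\mid\text{past}]\le e^{(a-1)a\eta_t^2/2}$ for $a>1$. So $\exp\big((a-1)\sum_t(\ell_t-a\eta_t^2/2)\big)$ is a supermartingale, which gives $\mathrm D_a\le a\epsilon^2/2$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Definitions and Supporting Lemmas

The first lemma shows that every list fits into its phase.

**Lemma 1.** *A list in $\mathcal X_i$ in which no entry is $m$-covered by its predecessors has fewer than $m$ entries.*

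*Proof.* Otherwise, let $Z$ consist of its first $m$ entries, and charge each entry to a level $j$ at which coverage fails. The entry increases $\log\det(I+\Sigma/\lambda_j)$ by more than $\log(1+s_j^2)\ge s_j^2/2=L\Gamma(m/\lambda_j)/m$. The final value is below $\Gamma(m/\lambda_j)$. So each of the at most $L$ levels is charged fewer than $m/L$ times, a contradiction. ∎

**Lemma 2.** *Condition on everything before step ②. For $x\in A_n$ and every $w$,*
$$\mu_{n,j}(x;w)=\langle\phi(x)-\psi_{n,j}(x),f^n-w\rangle+\xi_{n,j}(x),$$
$$\beta_{n,j}(x;w)=\langle\chi_{n,j}(x),f^n-w\rangle+\xi'_{n,j}(x).$$
*Here $\|\psi_{n,j}(x)\|,\|\chi_{n,j}(x)\|\le b_j$. The variables $\xi_{n,j}(x)$ and $\xi'_{n,j}(x)$ are centered Gaussians of variance at most $s_j^2$. They do not depend on $w$ and are independent across agents.*

*Proof.* Substitute $y_z=f^n(z)+\text{noise}$ to get the identities. For an eigenvalue $t\ge0$ of $\Sigma_{Z_n}$, since $\lambda_j=2\lambda_{j-1}$,
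$$0\le\frac{\lambda_j}{t+\lambda_j}-\frac{\lambda_{j-1}}{t+\lambda_{j-1}}\le\frac{\lambda_j}{t+\lambda_j},\qquad0\le\frac1{t+\lambda_{j-1}}-\frac1{t+\lambda_j}\le\frac1{t+\lambda_j}.$$
Write $S=\Sigma_{Z_n}+\lambda_jI$. Both squared norms are at most $\lambda_j^2\phi^\top S^{-2}\phi\le\lambda_js_j^2=b_j^2$. Both variances are at most $\phi^\top S^{-1}\Sigma_{Z_n}S^{-1}\phi\le s_j^2$. ∎

Call agent $n$ *similar* if $d_n\le d_*$.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all phases, groups, agents, levels and points.*

1. *A call Select$(a)$ that returns $x$ has $\bar V(x)\ge2a$. A call that returns $\bot$ has $\max\bar V\le4a$.*
2. *Each group has at most $\sqrt{Lg}$ agents that are not similar.*
3. *For $x\in A_n$, $|\xi_{n,J}(x)|\le c_J$ and $|\xi'_{n,j}(x)|\le c_j$. The sum of $\xi'_{n,j}(x)$ over the similar agents of a group with $x\in A_n$ is at most $\sqrt g\,c_j$ in absolute value.*
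4. *For every possible midpoint $\theta$ in step ③, the sum of the similar agents' votes is within $\sqrt{2Lg}$ of its mean conditional on everything before step ②.*
5. *An agent's noise over any $\tau$ consecutive iterations sums to at most $\sqrt{2L\tau}$ in absolute value.*
6. *The regret $R_0$ of agent 1 in the first $T_0$ iterations is $\tilde O(T_0r_0)$.*

*Proof.* An outcome whose score is more than $a$ below the maximum is drawn with probability at most $e^{-L}$, which gives item 1. Item 2 is Hoeffding's inequality for sampling without replacement, since the expected count is at most $\sqrt g$. Items 3 and 5 are Gaussian tail bounds, and item 4 is Hoeffding's inequality.

Each individual event fails with probability at most $2e^{-L}$. There are at most $4NT$ possible midpoints, and the caps in step ④ are $O(N^2)$ because $q_j^2\le2E^2$. So the number of events is polynomial in $NT|\mathcal X|$ and $L$, and their total failure probability is at most $\delta/2$. Item 6 is the guarantee of BPE. ∎

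We work on this event from now on. In any average vote, the errors in items 2–4 contribute at most $3\sqrt{L/g}\le a_0$ in total.

Let $I$ be the set of similar agents in the group whose sub-region contains $x^*$. For a given phase, let $I^*=\{n\in I:x^*\in A_n\}$. Call the phase *good* if $|I^*|\ge g/2$.

**Lemma 4.** *The incumbent always satisfies $f^1(\hat x)\ge v-d_*$. After step ③ of a good phase, $v\ge f^*-d_*-27b_0$.*

*Proof.* The first claim holds initially because $f^1\ge-1$. Suppose $f^1(x)<\theta-d_*$. For a similar agent with $x\in A_n$, Lemma 2 shows that $\mu_{n,0}(x;0)-\theta-b_0$ is Gaussian with negative mean. Its expected vote is at most zero. Hence $\bar V(x)\le a_0$, and $x$ is not returned at $\theta$.

Now let the phase be good and $\theta\le f^*-d_*-26b_0$. For $n\in I^*$, the same Gaussian at $x^*$ has mean at least $24b_0$ and standard deviation at most $s_0=b_0/a_0$. The expected vote is at least $\mathbb P(|\mathcal N(0,1)|\le24a_0)\ge12a_0$. Thus $\bar V(x^*)\ge6a_0-a_0>4a_0$, and the call returns a point. The upper endpoint of this bisection therefore stays at least $f^*-d_*-26b_0$. The final lower endpoint is within $1/(NT)\le b_0$ of it and is at most $v$. ∎

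#### A.2.2 Main Proof

The central step is that planning loses very few of the agents that cover $x^*$.

**Lemma 5.** *If a phase is good and $d_*\le h$, then all but at most $8g/L^2$ agents of $I^*$ belong to $I^*$ in the next phase.*

*Proof.* Lemma 4 and (2) give $f^*-2h\le v\le f^*+h$. Hence, for $n\in I$,
$$\max f^n\le u,\qquad u-f^n(x^*)\le5h.\tag{3}$$
Together with Lemma 3(3), this gives $f^n\in\mathcal C_n$. Projections therefore do not increase the potential
$$\Phi=\frac1g\sum_{n\in I}\|w_n-f^n\|^2,$$
which starts at a value of at most 1.

*Effect of a hint.* Let $W_j(x)=g^{-1}\sum_{n\in I:\,x\in A_n}\langle\chi_{n,j}(x),f^n-w_n\rangle$. By Lemmas 2 and 3, $|c_j\bar V(x)-W_j(x)|\le a_0c_j\le h$ in every call at level $j$. This holds for adaptively chosen $w_n$, because $\xi'_{n,j}$ does not depend on $w_n$. A returned point thus has $W_j(x)\ge h$, and the outcome $\bot$ implies $\max W_j\le5h$. A hint $(j,x)$ changes $\Phi$ by at most
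$$-2(h/b_j^2)W_j(x)+(h/b_j^2)^2b_j^2\le-h^2/b_j^2.$$

*Effect of appending a point.* Let $\eta=1/(2m\kappa)$. When agent $n\in I$ appends $z$, we have $w_n(z)\ge u-\kappa$. So $\|w_n-f^n\|^2$ changes by at most
$$-2\eta(w_n(z)-f^n(z))+\eta^2\le-2\eta(u-f^n(z))+2\eta\kappa+\eta^2.$$
By Lemma 1, this happens fewer than $2m$ times, and $2m(2\eta\kappa+\eta^2)\le3$ by (2). Since $\Phi\ge0$, at every moment of planning
$$\sum_{\text{hints }(j,x)}\frac{h^2}{b_j^2}+\frac1{m\kappa g}\sum_{n\in I}\sum_{z\in Z_n'}(u-f^n(z))\le4.\tag{4}$$
All terms are nonnegative by (3).

*The caps are not exceeded.* Before a call at level $j$, every earlier call at that level was followed in the same scan by a hint at a level at most $j$. Since the $b_j$ are nondecreasing, (4) allows at most $4b_j^2/h^2$ such hints. Planning therefore ends with a scan in which all calls return $\bot$.

*Most surrogates are high at $x^*$.* For $n\in I^*$, decompose
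$$\phi(x^*)=\psi_{n,0}(x^*)+\sum_{j=1}^J\chi_{n,j}(x^*)+\big(\phi(x^*)-\psi_{n,J}(x^*)\big),$$
and take the inner product with $f^n-w_n$ at the end of planning. The first term contributes at most $2b_0\le h$. The last contributes $\mu_{n,J}(x^*;w_n)-\xi_{n,J}(x^*)\le2c_J\le2h$. After summing over $I^*$ and dividing by $g$, each middle term contributes $W_j(x^*)\le5h$. With (3),
$$\frac1g\sum_{n\in I^*}(u-w_n(x^*))\le(5J+8)h\le6Lh.$$
Each summand is nonnegative because $w_n\in\mathcal C_n$. By Markov's inequality, at most $6g/L^2$ of these agents have $w_n(x^*)<u-\kappa$. For all the others, step (a) ensures that $Z_n'$ $2m$-covers $x^*$.

*Few agents abort.* By (4), at most $2g/L^2$ agents of $I$ have $\sum_{z\in Z'_n}(u-f^n(z))>2L^2m\kappa$. Consider any other agent of $I$. Lemma 3(5) gives $v_n\le\max f^n$, so $\max\{v,v_n\}\le u$. Every running sum in its next trial is at most $2L^2m\kappa+\sqrt{4Lm}\le4L^2m\kappa=\mathsf B$. It does not abort. ∎

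In the first phase, $I^*=I$ and $|I|\ge(1-1/L)g$. By Lemma 5 and $1-9/L\ge1/2$, all phases are good up to and including the first one with $d_*>h$, if there is one. After that phase, Lemma 4 gives $v\ge f^*-d_*-h\ge f^*-2d_*$, and $v$ never decreases. Consequently, after every phase,
$$f^*-v\le2d_*+27b_0,\qquad f^*-f^1(\hat x)\le3d_*+27b_0.\tag{5}$$

It remains to add up the regret of agent 1. Let $\bar f=f^*-R_0/T_0$ be the average value of its first $T_0$ queries. By Lemma 3, $v_1\le\bar f$ and $f^*-v_1=\tilde O(r_0)$. Consider the blocks that follow a phase of size $m$, up to the next incumbent update, and put
$$\varrho_m=\min\{3d_*+27b_0,\ \tilde O(r_0)\}.$$

*Trial and measurement.* Suppose the trial makes $\tau\le2m$ queries. The running sum before the last query is at most $\mathsf B$. So the regret is at most
$$(\tau-1)(f^*-\max\{v,v_1\})+\mathsf B+\sqrt{4Lm}+2\le\tau\varrho_m+\tilde O(m\Delta(m)).$$
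The measurement, if it takes place, repeats the same queries. Both bounds also hold for an initial segment of the queries.

*Exploitation for $\tau$ iterations.* By Lemma 3(5), the agent leaves $\hat x$ only if $f^1(\hat x)<v_1\le\bar f$. Cycling for $\tau'$ iterations costs at most $\tau'(f^*-\bar f)+R_0$. The regret is thus at most $\tau(f^*-f^1(\hat x))+R_0$. By the switching rule, it is also at most $\tau(f^*-v_1)+2\sqrt{2L\tau}+2+R_0$. Since $\sqrt\tau\le(\tau+T_0)r_0$, the two bounds and (5) give $\tau\varrho_m+\tilde O(T_0r_0)$.

The initialization and the first phase cost at most $R_0+4m_1$, and there are $O(L)$ later blocks. Every phase followed by another has $m<M$. For such a phase, $mb_0=\tilde O(m\Delta(m))$. Also $m\Delta(m)\le M\Delta(M)$, because $m\rho(m/\lambda)=\sqrt{\lambda m\Gamma(m/\lambda)}$ is nondecreasing in $m$. The last phase has $m\ge M$, so its $b_0$ is at most $\sqrt{2L}\rho(GM)$. The block lengths sum to at most $T$, and adding the bounds proves the theorem. ∎

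### A.3 Proof of Corollary 1

**Lemma 6.** *For every integer $t\ge1$, $\Gamma(t)\le5\gamma_t$. For a Matérn kernel and a partition of $[0,1]^D$ into $P$ equal cubes, $\rho(s)=\tilde O((Ps)^{-\alpha})$ whenever $P^{2\nu/D}\le s\le NT$.*

*Proof.* Build a list $Z$ of $t$ points, each maximizing the current value of $\phi(x)^\top(I+\Sigma_Z)^{-1}\phi(x)$. These maxima are nonincreasing and at most 1, and the values $\log(1+\text{maximum})$ sum to at most $2(\gamma_t-1)$. So the final maximum is at most $3(\gamma_t-1)/t$. For $S=\mathbb E_\pi[\phi\phi^\top]$, monotonicity and concavity of $\log\det$ give
$$\log\det(I+tS)\le\log\det(I+\Sigma_Z)+t\operatorname{tr}\big((I+\Sigma_Z)^{-1}S\big)\le5(\gamma_t-1).$$

For the second claim we split off a finite-dimensional part, as in [8]. The Matérn RKHS on $\mathbb R^D$ is the Sobolev space $H^{\nu+D/2}$, with an equivalent norm [20]. By the Bramble–Hilbert lemma [21], Lagrange interpolation of a suitable fixed degree on a cube of side $\ell\le1$ has uniform error $O(\ell^\nu\|f\|)$.

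Divide a sub-region into $q=\Theta(s(Ps)^{-2\alpha})$ equal cubes, of side $\ell=(Pq)^{-1/D}$. By duality, every $\phi(x)$ is within $O(\ell^\nu)$ of the span of the features of the $O(q)$ interpolation nodes. Fischer's determinant inequality for this span and its orthogonal complement gives
$$\Gamma(s)=O\big(q\log(1+s)+s\ell^{2\nu}\big)=\tilde O\big(s(Ps)^{-2\alpha}\big).\qquad∎$$

If $N\epsilon<L^5$, then $N_1\le L^{10}$ and all claims follow from the guarantee of BPE. Assume $N\epsilon\ge L^5$.

For (a), take $P=T_0=1$ and $M=\lceil T/\sqrt G\rceil$. Since $\lambda_j\le2E^{2/p}$, formula (1) gives $\Delta(M)\le3\sqrt{\Gamma(NT)/M}$. Theorem 1, Lemma 6 and $G=\tilde\Theta(N_1)$ give the claim.

For (b), take $P=1$. For (c), let $P$ be the largest $D$-th power of an integer not exceeding $\max\{1,N\epsilon^2/(2L^5)\}$, so that $g\epsilon\ge L^5$. In both cases, Lemma 6 gives $\rho(s)=\tilde O((Ps)^{-\alpha})$ on $[T/(2N^3),NT]$ when $c_\alpha$ is small. Put
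$$G_2=\min\{G,E^{(1-2\alpha)/(p\alpha)}\},\qquad M=\lceil T(G_2/G)^\alpha\rceil,\qquad T_0=\lceil T^{2\alpha}\rceil.$$
The function $\lambda^\alpha(E\sqrt\lambda)^{-1/(p+1)}$ is monotone in $\lambda$. It is at most $G^{-\alpha}$ at $\lambda_0$ and is $O(E^{-(1-2\alpha)/p})$ at $\lambda_J$. Therefore $\Delta(M)=\tilde O((PMG_2)^{-\alpha})$, and
$$M\Delta(M)+T\rho(GM)=\tilde O\big(T^{1-\alpha}P^{-\alpha}G^{-\alpha(1-\alpha)}G_2^{-\alpha^2}\big).$$
The terms $\Gamma(NT)=\tilde O((NT)^{1-2\alpha})$ and $T_0r_0=\tilde O(\sqrt T)$ are absorbed when $c_\alpha$ is small.

In (b), $G=\tilde\Theta(N_1)$ and $G_2=\tilde\Theta(N_2)$. In (c), $P=\tilde\Theta(N\epsilon^2)$, $G=\tilde\Theta(\epsilon^{-2})$ and $E=\tilde\Theta(\epsilon^{-1})$. Substitution proves both bounds. The last statement follows from $Tr_0=\tilde O(T^{1-2\alpha^2})$. ∎

### A.4 Proof of Theorem 2

The instance hides a set of good points and raises one of them slightly. The agents cannot detect the raised point from queries outside the good set, and privacy prevents them from learning enough of that set. Apart from $N_1$, $N_2$ and $\mathfrak R$, the notation below is local to this proof.

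**Construction.** Put
$$K=\lceil(N\epsilon)^{2/p}\rceil,\quad N'=K^{(1-2\alpha)/(2\alpha)},\quad m=\lceil T\min\{1,(N'/N_1)^\alpha\}\rceil,$$
$$\Delta=(mN')^{-\alpha},\quad r=(mN_1)^{-\alpha},\quad\mu=\frac1{40r\sqrt{mN_1}}\le\frac1{40},$$
$$w=\lceil100\log T\rceil,\quad Q=100NK,\quad H=\lceil250(m\Delta^2/K+1)\rceil.$$
Note that $K\le N^2$ and $T/N\le m\le T$.

Take an array of cells with $w$ rows and $K$ columns. A *pattern* chooses one cell in each row. Fix $Q$ patterns such that any $K$ of them together meet more than $wK/4$ cells. Independent uniform patterns have this property with positive probability. Indeed, by the AM–GM inequality, a pattern lies inside a given set of at most $wK/4$ cells with probability at most $4^{-w}$, and $2^{wK}Q^K4^{-wK}<1$.

A *symbol* is a cell together with a label in $\{1,\dots,H\}$. A point of $\mathcal X$ is a pattern index together with one symbol for each cell of that pattern. Thus $|\mathcal X|=QH^w$ and $\log|\mathcal X|=O(\log^2T)$.

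Choose unit vectors $u_x$ in dimension $O(\mu^{-2}\log|\mathcal X|)$ with $|\langle u_x,u_{x'}\rangle|\le\mu$ for $x\ne x'$. Random sign vectors suffice by Hoeffding's inequality, and such vectors are also used in the lower bound of [19]. Define
$$k(x,x')=\frac{4K\Delta^2}{w}\,\#\{\text{common symbols of }x,x'\}+4r^2\langle u_x,u_{x'}\rangle+4Qr^2\mu^2\,\mathbf 1[x=x'].$$

The log-determinant in $\gamma_t$ is subadditive over summands of the kernel. A summand of rank $R$ with diagonal $\omega$ contributes at most
$$R\log(1+t\omega/R)=O\big(R^{2\alpha}(t\omega)^{1-2\alpha}\big).$$
For small $c_\alpha$, the three summands behave as follows.

- The first has $\omega=4(K/m)^{2\alpha}$ and $R\le wKH=O(w(m/K)^{1-2\alpha})$.
- The second has $\omega=4(mN_1)^{-2\alpha}$ and $R=O((mN_1)^{1-2\alpha}\log^2T)$.
- The third has $\omega\le N^4/T$, and contributes at most $t\omega\le t^{1-2\alpha}$ for $t\le NT$.

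This proves the bound on $\gamma_t$, and shows that $k(x,x)\le1$ for large $T$.

A secret $\theta$ designates one *true* symbol in each cell. Let $x_q$ be the point with pattern index $q$ whose symbols are all true. Call $x_1,\dots,x_Q$ *good*, and all other points *bad*. Define
$$f_\theta(x)=\frac\Delta w\,\#\{\text{true symbols of }x\},$$
$$f_{\theta,q}(x)=f_\theta(x)+r\langle u_x,u_{x_q}\rangle\,\mathbf 1[x\text{ is bad or }x=x_q].$$
The function $f_{\theta,q}$ is the sum of $f_\theta$, of $r\langle u_x,u_{x_q}\rangle$, and of a correction of size at most $r\mu$ at fewer than $Q$ points. Each part has norm at most $1/2$ for the corresponding summand of $k$. Hence $\|f_{\theta,q}\|^2\le3/4$.

Under $f_{\theta,q}$, every query other than $x_q$ has regret at least $r/2$, and every bad query has regret at least $\Delta/w$. Put $R^*=Tr/(2w)=\Omega(\mathfrak R/\log T)$. If $\max_nR^n_T<R^*$, then agent 1 queries $x_q$ and no agent makes more than $m$ bad queries. The latter is automatic if $m=T$, and otherwise follows from $m\Delta\ge Tr$.

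We compare three *capped* environments, in which an agent's bad queries after its first $m$ have mean zero. All other means are given by $f_\theta$ under $\mathbb P_0$, by $f_\theta+r\mathbf 1[x=x_q]$ under $\mathbb P_1$, and by $f_{\theta,q}$ under $\mathbb P_2$. With the noise sequences fixed, these environments are response rules, so Definition 1 applies. Let $\mathcal E$ be the event that agent 1 queries $x_q$. The previous paragraph gives
$$\mathbb P_{f_{\theta,q}}\big(\max_nR^n_T<R^*\big)\le\mathbb P_2(\mathcal E).\tag{6}$$

**Lemma 7.** *For all $\theta$ and $q$, $\mathbb P_2(\mathcal E)\le\mathbb P_1(\mathcal E)+0.1$.*

*Proof.* Along any sequence of queries of one agent, the differences $\delta_t$ between the two means satisfy $\sum_t\delta_t^2\le\kappa:=mr^2\mu^2=1/(1600N_1)$. Pinsker's inequality bounds the difference in probability by $\sqrt{N\kappa}/2$.

For a second bound, change the agents' environments one at a time. Changing agent $n$ alters the probability by $\mathbb E[(\Lambda-1)\mathbf 1_{\mathcal E}]$, where $\Lambda=\exp\sum_t(\delta_t\zeta_t-\delta_t^2/2)$ and $\zeta_t$ is that agent's noise. For $n=1$, this is at most $\sqrt{e^\kappa-1}\le2\sqrt\kappa$.

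For $n\ne1$, condition on the other agents' datasets. Then $\mathcal E$ is a function of the transcript $\mathsf M$, and $\Lambda$ is a function of $\mathsf M$ and agent $n$'s dataset $Y$. Let $\mathsf M'$ be a transcript generated, independently of $Y$, with a fixed dataset in place of $Y$. For each fixed transcript, $\Lambda$ has mean 1 and second moment at most $e^\kappa$ over $Y$. So under $(Y,\mathsf M')$, the variable $(\Lambda-1)\mathbf 1_{\mathcal E}$ has mean zero and variance at most $e^\kappa-1$.

Privacy gives $\mathrm D_2\le\epsilon^2$. The $\chi^2$-divergence of $(Y,\mathsf M)$ from $(Y,\mathsf M')$ is thus at most $e^{\epsilon^2}-1$. By the Cauchy–Schwarz inequality, the probability changes by at most $2\epsilon\sqrt\kappa$.

The total change is at most $4N\epsilon\sqrt\kappa$, since $N\epsilon\ge1$. The smaller of the two bounds is at most $4\sqrt{N_1\kappa}=0.1$. ∎

Let $F_n$ be the number of distinct good points that agent $n$ queries.

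**Lemma 8.** *For uniformly random $\theta$, $\mathbb P_0(F_n\ge K)\le1/(100N)$.*

*Proof.* First run agent $n$ against a fixed transcript that does not depend on $\theta$. We show that the probability is then at most $e^{-wK/8}$.

Let $\tau=\lceil\Delta^{-2}\rceil$. An *advice* consists of times $t_1<\dots<t_K\le T$ and a set $S$ of positive integers not exceeding $wKH/250$. Given an advice, declare a query good if it is made at some $t_i$ or repeats the query of an earlier $t_i$. Declare all other queries bad.

Up to time $t_K$, maintain an ordered list of distinct symbols. A symbol is appended after it has occurred in a query declared good, or in $\tau$ of the first $m$ queries declared bad. Ties are broken in a fixed order. The length of the list is at most $wK+mw/\tau\le wKH/250$.

Call the advice *correct* if all declarations up to $t_K$ are right and $S$ is exactly the set of positions of true symbols in the final list. If $F_n\ge K$, take the times at which the first $K$ distinct good points are queried. By the choice of the patterns, some advice with $|S|\ge wK/4$ is then correct.

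Fix an advice with $|S|=j\ge wK/4$, and define a simulated environment. Queries declared good have mean $\Delta$. Each of the first $m$ queries declared bad has mean $\Delta/w$ times the number of its symbols already listed at positions in $S$. Later queries declared bad have mean zero. The simulated run is independent of $\theta$, and correctness requires $j$ distinct symbols determined by the run to be true. Hence $\mathbb P_{\rm sim}(\text{correct})\le H^{-j}$.

On the event of correctness, the real and simulated means up to $t_K$ differ only in the first $m$ bad queries. There the difference is $\Delta/w$ times the number of true symbols of the query that are not yet listed. This number is at most $w$, and each of the $wK$ true symbols is counted at most $\tau$ times. So the squared differences sum to at most $K\tau\Delta^2\le2K$.

Let $\Lambda$ be the likelihood ratio of the real run to the simulated one. The Gaussian exponential martingale gives $\mathbb E_{\rm sim}[\Lambda^a\mathbf 1_{\text{correct}}]\le e^{a^2K}$ for $a>1$. Hölder's inequality with $a=\log H\le w/4$ yields
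$$\mathbb P(\text{correct})\le H^{-j(1-1/a)}e^{aK}\le(e^2/H)^j.$$
There are at most $T^K(4eH/250)^j$ advices with $|S|=j$. The probability that $F_n\ge K$ is therefore at most
$$T^K\sum_{j\ge wK/4}(4e^3/250)^j\le2T^Ke^{-wK/4}\le e^{-wK/8}.$$

Now compare the real transcript with one generated from $N$ fixed datasets. The latter is independent of $\theta$ and of the real datasets, so the bound just proved applies to it. Conditionally on $\theta$ and the real datasets, the divergence $\mathrm D_2$ between the two transcripts is at most $(N\epsilon)^{2/p}\le K$, by privacy for $N$ replacements. The Cauchy–Schwarz inequality gives
$$\mathbb P_0(F_n\ge K)\le\big(e^Ke^{-wK/8}\big)^{1/2}\le1/(100N).\qquad∎$$

The environments $\mathbb P_0$ and $\mathbb P_1$ agree until some agent queries $x_q$. Hence $\mathbb P_1(\mathcal E)\le\mathbb P_0(\text{some agent queries }x_q)$. Averaged over uniform $\theta$ and $q$, this is at most
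$$\frac1Q\sum_n\mathbb E_0F_n\le\frac{NK}Q+\sum_n\mathbb P_0(F_n\ge K)\le0.02.$$
By (6) and Lemma 7, some pair $(\theta,q)$ satisfies $\mathbb P_{f_{\theta,q}}(\max_nR_T^n<R^*)\le0.12$. ∎

### A.5 Proof of Proposition 2

Take $P=1$, $K=\lceil8\gamma\rceil$, $\lambda=1/(NT)$ and $a=L^4K/\sqrt{N_1}$. If $K>T$, the bound is trivial. If $a>1/L$, running BPE alone suffices. Otherwise, keep a public active set, initially $\mathcal X$, and run phases $m=1,2,4,\dots$ as follows.

Build a list $Z$ by appending active points with $\phi(x)^\top(\Sigma_Z+\lambda I)^{-1}\phi(x)>1$ until none remains. Each entry adds more than $\log2$ to $\log\det(I+\Sigma_Z/\lambda)$, so Lemma 6 gives $|Z|<K$. Pad $Z$ with active points to length $K$. Every agent queries each entry $m$ times.

For each entry $z$, run the bisection of step ③ on the single point $z$, using Select$(a)$ and the votes $\operatorname{sign}(\bar y_n(z)-\theta)$, where $\bar y_n(z)$ is the agent's sample mean. Let $v_z$ be the final lower endpoint. Compute
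$$\hat f(x)=\phi(x)^\top(\Sigma_Z+\lambda I)^{-1}\sum_{z\in Z}\phi(z)v_z,$$
and discard the active points at which $\hat f$ is more than $54a\sqrt{K/m}$ below its maximum over the active set.

There are at most $L^2K$ calls, each $4L/(Na)$-DP, so the algorithm is $\epsilon$-DP.

Since $L/\sqrt N\le a\le1/L$, the arguments of Lemmas 3 and 4 apply with zero bias and standard deviation at most $m^{-1/2}$. With probability at least $1-\delta$, they give $|v_z-f^1(z)|\le d_*+25a/\sqrt m$ throughout. At an active point, the coefficients of the $v_z$ in $\hat f$ have Euclidean norm at most 1, and the regularization bias is at most $\sqrt\lambda$. Hence $|\hat f-f^1|\le\sqrt K(d_*+26a/\sqrt m)$ on the active set.

As long as $d_*\le a/\sqrt m$, the point $x^*$ survives and every survivor has regret $O(a\sqrt{K/m})$. In the first phase with $d_*>a/\sqrt m$, the point $x^*$ is still active, so all survivors have regret $O(\sqrt Kd_*)$. This persists because the active sets are nested. Summing over phases of length $Km$ gives
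$$R^1_T=O\big(K+Ka\sqrt T+\sqrt K\,Td_*\big),$$
which is the claimed bound. ∎
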